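\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathcal{S}^{p-1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}^{n}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Out}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$}
\newcommand{\stmt}[2]{\par\medskip\noindent\textbf{#1}. {\itshape #2}\par\medskip}
\newcommand{\app}[1]{\par\bigskip\noindent\textit{$\square$ #1}.}

\begin{document}

\title{\textbf{Recovering elliptical observations from a few\\ Tukey depth regions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{13.5cm}
\small \textbf{Abstract}.
The complete family of Tukey depth regions is known to determine a data set. We ask how much a few regions reveal. Consider $n$ independent observations from an elliptical distribution in $\R^{p}$, $p\ge2$, with a positive continuous density whose tails are no heavier than Cauchy. Suppose that $m$ regions, at equally spaced depths in a fixed closed subinterval of $(0,1/2)$, are known exactly. We show that if $m\,n^{(p-4)/3}\to\infty$, then intersecting their facet hyperplanes recovers all but an expected $o(n)$ of the observations outside the innermost region, and almost surely returns no false point. Hence \emph{one} region is enough when $p\ge5$, any number tending to infinity is enough when $p=4$, and slightly more than $n^{1/3}$ are enough when $p=3$. The condition on $m$ is optimal up to a power of $\log n$, among all reconstruction rules.

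\vspace{1mm}
\textbf{\textit{Key words:}} Tukey depth; Depth regions; Reconstruction; Redundant direction vectors; Cube root asymptotics

\vspace{1mm}
\textbf{Mathematics Subject Classification Codes:} 62H05; 62G20; 60D05
\end{minipage}
\end{center}

\section{Introduction}

Let $\X=\{X_1,\dots,X_n\}$ be a data set in $\R^p$, $p\ge2$. The depth of a point $y$ in the sense of \citet{Tuk1975} is
\[
d(y,\X)=\min_{u\in\Sph}\frac1n\,\#\{i: u^TX_i\ge u^Ty\},
\]
where $\Sph$ is the unit sphere. The upper level sets of this function, the Tukey depth regions, are nested convex polytopes. They play the role of quantiles, and an analysis typically reports a few of them as a summary of the data.

The full family of regions loses no information. \citet{SR1999} proved that it determines the empirical distribution. \citet{Kos2002} and \citet{LN2021} treated measures with finitely many atoms, and \citet{LN2022} obtained partial results for general measures. These works use the regions of all levels, and an observation appears as a vertex of the region at its own depth. To our knowledge, it has not been asked how many regions are really needed. On the line the answer is plain, since each region gives only two order statistics.

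The work of \citet{Liu2014} on computing 3-dimensional regions suggests looking at facets instead of vertices. Each facet lies in a \emph{critical} hyperplane, which passes through $p$ observations, and these may be far away from the region. Liu stresses that many critical hyperplanes are \emph{redundant}, meaning that they yield no facet. He bounds the number of facets by observing that at most two facet planes contain any given \emph{pair} of observations; see \citet{LMM2019} and \citet{FLMN2022} for later developments. No such restriction holds for a \emph{single} observation, and an observation lying on enough facet hyperplanes can be found by intersecting them. We want to know whether this happens for a typical observation.

In this paper we answer the question for a broad class of elliptical distributions, at depths bounded away from $0$ and $1/2$. The answer depends on the dimension. When $p\ge5$, a single region gives the exact coordinates of almost all observations outside it. For a large normal sample in $\R^5$, for instance, the region of depth $1/4$ reveals more than $99\%$ of the sample on average. When $p=4$, a fixed number of regions reveals any prescribed proportion less than one of the outside observations. When $p\le3$, a fixed number of regions reveals a vanishing proportion, and the number needed is $n^{(4-p)/3}$ up to a power of $\log n$. In Liu's setting $p=3$, the missing information is carried by the redundant hyperplanes: if they are kept, one level is again enough.

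Section~\ref{Algorithm} gives the reconstruction algorithm and the main theorem. Section~\ref{Comparisons} compares the algorithm with arbitrary rules, and with reconstruction from all critical hyperplanes. Section~\ref{Concluding} lists what remains open. The proofs are in the Appendix.

\section{Algorithm}
\label{Algorithm}

We index the regions by integer levels:
\[
\D_k=\D_k(\X)=\{y\in\R^p: d(y,\X)\ge k/n\}.
\]
A hyperplane is \emph{critical at level $k$} if it passes through $p$ observations and has exactly $k-1$ observations strictly on one side. We use the following known fact \citep{PS2011}; see also Lemma~1 of \citet{Liu2014}.

\stmt{Lemma 1}{Suppose that $\X$ is in general position and $\D_k$ has nonempty interior. Then $\D_k$ is a polytope. Each of its facet hyperplanes passes through $p$ observations and has exactly $k-1$ observations strictly on the side away from $\D_k$.}

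Given some regions, we propose the following procedure.
\begin{enumerate}
\item[2.1.] Collect in a set $\Hy$ the facet hyperplanes of those given regions that have nonempty interior.
\item[2.2.] For each choice of $p+1$ members of $\Hy$, check whether they have a common point and whether every $p$ of their normals are linearly independent.
\item[2.3.] If both conditions hold, put the common point in the output set $\Out(\Hy)$.
\end{enumerate}
The procedure needs neither $n$, nor the levels, nor the distribution. For fixed $p$ it takes a number of arithmetic operations polynomial in $\#\Hy$.

The independence check is there to exclude false points. If several hyperplanes contain the line through two observations, then any hyperplane crossing that line meets all of them in a common point. The next lemma shows that the check excludes every false point. It can also be read off from the known intersection lattice of the hyperplanes spanned by generic points \citep{Fal1994,Ath1999,KNT2010}; \emph{see Appendix (A.1) for a direct proof}.

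\stmt{Lemma 2}{Suppose that $(X_1,\dots,X_n)$ has a density. Then, almost surely, $\Out(\Hy)\subset\X$ for every set $\Hy$ of hyperplanes spanned by observations.}

The difficulty is to show that the output is large. From now on $p\ge2$ is fixed and we assume the following.
\begin{enumerate}
\item[(E)] The observations are the images, under an invertible affine map, of independent random vectors with density $f(z)=f_0(\|z\|)$. The function $f_0$ is continuous and positive on $[0,\infty)$, and $f_0(s)=O(s^{-p-1})$ as $s\to\infty$.
\end{enumerate}
This covers the nondegenerate normal distributions, the multivariate $t$ distributions with at least one degree of freedom, and the contaminated normal scenario (D1) of \citet{Liu2014}.

Fix $0<\tau_0<\tau<1/2$. For $1\le m\le n$, consider the equally spaced levels
\begin{equation}\label{levels}
k_j=\big\lceil n\big(\tau-j(\tau-\tau_0)/m\big)\big\rceil,\qquad j=0,\dots,m-1 .
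\end{equation}
The innermost region is $\D_{\lceil n\tau\rceil}$. Call an observation \emph{outer} if it is not in the interior of that region. Only outer observations can be recovered, as Theorem~2(i) below shows. Their expected proportion tends to $\int_{\|z\|>r}f$, where $r$ is the upper $\tau$-quantile of a one-dimensional marginal of $f$. This limit exceeds $0.99$ in the example of the Introduction.

Our main result is the following; \emph{see Appendix (A.2)--(A.5) for its proof}.

\stmt{Theorem 1}{Assume (E), and let $m=m(n)$ satisfy $m\,n^{(p-4)/3}\to\infty$. Apply Steps 2.1--2.3 to the regions at the levels \eqref{levels}. Then almost surely every output point is an observation, and the expected number of outer observations missing from the output is $o(n)$.}

\stmt{Corollary 1}{Assume (E).
\begin{enumerate}
\item[(i)] If $p\ge5$, the single region $\D_{\lceil n\tau\rceil}$ yields all but an expected $o(n)$ of the outer observations.
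\item[(ii)] If $p=4$, then for each $\varepsilon>0$ there is a fixed $m$ such that, for all large $n$, the regions at the levels \eqref{levels} miss at most $\varepsilon n$ outer observations in expectation.
\end{enumerate}}

The proof treats the last observation as a variable $x$. The radius of a region in a direction $v$ is a function of $x$ whose derivative is concentrated on a thin, nearly flat sheet. Where this derivative is nonzero, $x$ lies on a facet hyperplane. So we must show that the sheets cover almost all of the space outside the innermost region. Different sheets depend on overlapping parts of the sample, but no independence between them is needed. Their overlaps can be bounded by geometry alone, in the spirit of the $L^2$ argument of \citet{Cor1977} for the Kakeya problem.

\section{Comparisons}
\label{Comparisons}

\subsection{Arbitrary reconstruction rules}

A \emph{rule} is any Borel map that turns the given regions into a finite list of points. It may depend on $n$, on the levels and on the distribution, and it may list false points without penalty. The next theorem limits what any rule can do; \emph{see Appendix (A.6) for its proof}.

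\stmt{Theorem 2}{Assume (E). Apply any rule to the regions at $m$ nonrandom levels in $[n\tau_0,\,n\tau+1]$.
\begin{enumerate}
\item[(i)] Almost surely, if all these regions have nonempty interior, then every listed observation lies on one of their facet hyperplanes.
\item[(ii)] For large $n$, the expected number of listed observations is at most
\[
C\,m\,n^{(p-1)/3}(\log n)^{7p-2},
\]
where $C$ depends only on $p$, $f$, $\tau_0$ and $\tau$.
\end{enumerate}}

Thus the condition in Theorem~1 is optimal up to a power of $\log n$; see Table~\ref{tab}. In particular, under (E) and for levels in this range, a bounded number of regions can reveal a positive proportion of the sample if and only if $p\ge4$.

\begin{table}[ht]
\centering\small
\caption{The number $m$ of regions at the levels \eqref{levels}, under (E).}
\label{tab}
\medskip
\begin{tabular}{ccc}
\toprule
$p$ & The algorithm misses $o(n)$ outer observations & Every rule finds $o(n)$ observations\\
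\midrule
$2$ & $m/n^{2/3}\to\infty$ & $m=o\big(n^{2/3}/\log^{12}n\big)$\\
$3$ & $m/n^{1/3}\to\infty$ & $m=o\big(n^{1/3}/\log^{19}n\big)$\\
$4$ & $m\to\infty$ & --\\
$\ge5$ & $m\ge1$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Redundant direction vectors}

Algorithms such as that of \citet{Liu2014} describe a region by critical direction vectors and their offsets. Discarding the redundant ones does not change the region, but it can change how much the description reveals; \emph{see Appendix (A.7) for the proof of the following proposition}.

\stmt{Proposition 1}{Assume (E) and $p\ge3$. Let $\Hy$ be the set of all critical hyperplanes at level $\lceil n\tau\rceil$. Then $\Out(\Hy)\subset\X$ almost surely, and the expected number of outer observations missing from $\Out(\Hy)$ is $o(n)$.}

For $p=3$, the complete list at one level therefore reveals almost all outer observations. By Theorem~2, its non-redundant part reveals an expected $O(n^{2/3}\log^{19}n)$ of them.

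\section{Concluding remarks}
\label{Concluding}

Under (E), we have determined up to a power of $\log n$ how many Tukey depth regions are needed to recover most of the outer observations. In dimension five or more, publishing one exact region of a large sample discloses almost every record outside it.

Two gaps remain. For $p\le3$ we have not removed the logarithmic factor between Theorems~1 and~2. For $p=4$ we have not determined what proportion a \emph{single} region reveals. Our results are also asymptotic and assume that the regions are given exactly. It would be useful to know how much rounding of the facets prevents reconstruction.

\section*{\sc Appendix}

\app{(A.1) Proof of Lemma 2}
Fix index sets $I_0,\dots,I_p$ of size $p$. The hyperplane $H_j$ spanned by $\{X_i:i\in I_j\}$ has an equation whose $p+1$ coefficients are polynomials in the data. Let $P$ be the determinant of these $p+1$ coefficient vectors. If $P$ is not the zero polynomial, then almost surely the $H_j$ have no common point. So assume $P\equiv0$.

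Suppose that the data are in general position, that the $H_j$ meet at $z$, and that every $p$ of their normals $u_j$ are independent. Up to scale there is one relation $\sum_jc_ju_j=0$, and all $c_j\ne0$. Write $z=\sum_i\lambda_{ji}X_i$ in barycentric coordinates on $H_j$, with $\lambda_{ji}=0$ for $i\notin I_j$.

Move one observation $X_i$ with velocity $e$. The hyperplanes $H_1,\dots,H_p$ continue to meet in a single, smoothly moving point $z$, and $P\equiv0$ forces $H_0$ to pass through it. Differentiating the barycentric formula and multiplying by $u_j^T$ gives $u_j^T\dot z=\lambda_{ji}u_j^Te$. Multiply by $c_j$ and sum over $j$. As $e$ is arbitrary, we get $\sum_jc_j\lambda_{ji}u_j=0$, so $\lambda_{ji}$ does not depend on $j$. Any $i$ with $\lambda_{0i}\ne0$ therefore belongs to every $I_j$. The only common point of the $H_j$ is $z$, so $z=X_i$. \done

\app{(A.2) Notation and uniform estimates}
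All our statements are affine invariant, so assume that the observations have the law $\mu$ with density $f$. Throughout, $n$ is large, $L=\log n$, and $\sigma$ is the surface measure on $\Sph$. The positive constants $c,C$ may change from line to line. They depend only on $p,f,\tau_0,\tau$ and on any fixed test functions or bounded sets in use.

The marginal density $f_1$ of $\mu$ is continuous, positive and bounded. Put
\[
T(t)=\int_t^\infty f_1,\quad r_k=T^{-1}(k/n),\quad r=T^{-1}(\tau),\quad r^*=T^{-1}(\tau_0),\quad J=[r/2,\,2r^*].
\]
For a unit vector $v$, let $H(v,t)=\{z:v^Tz=t\}$, and write $z=hv+\xi$ with $\xi\perp v$. By (E),
\begin{equation}\label{env}
f(z)\le C(1+\|\xi\|)^{-p-1},\qquad\text{and hence}\qquad \mu\{z:|h-t|\le\alpha(1+\|\xi\|)\}\le C\alpha .
\end{equation}
Consider two halfspaces with unit normals $u,u'$ whose boundaries share a point of a fixed bounded set. By \eqref{env}, their symmetric difference has measure at most $C\|u-u'\|$.

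Let $\Y$ be an independent sample of size $n'\in[n-p,n]$, and let $N(B)$ be the number of its points in $B$. Let $\mathcal B$ be the class of intersections of two halfspaces, each open or closed. This is a Vapnik--Chervonenkis class, so the following two standard facts hold for any law $\mu$. First, with probability at least $1-n^{-2p}$,
\begin{equation}\label{vc}
|N(B)-n\mu(B)|\le C\big(\sqrt{n\mu(B)L}+L\big)\qquad\text{for all }B\in\mathcal B
\end{equation}
\citep[Theorem 5.1]{BBL2005}. Second, for any fixed Borel set $S$,
\begin{equation}\label{maxineq}
\E\sup_{B\in\mathcal B,\,B\subset S}|N(B)-n'\mu(B)|\le C\sqrt{n\mu(S)}
\end{equation}
\citep[Theorems 2.6.7 and 2.14.1]{VW1996}. Call $\Y$ \emph{regular} if it is in general position and satisfies \eqref{vc}.

For $u\ne0$, let $q_k(u)$ be the $k$-th largest of the numbers $u^TY_i$, so that
\[
\D_k(\Y)=\{y:u^Ty\le q_k(u)\text{ for all }u\}.
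\]
Put $N(u,y)=\#\{i:u^TY_i\ge u^Ty\}$, $\hat y=y/\|y\|$ and $\theta_0=(L/n)^{1/3}$. A regular sample has the following properties for all unit vectors $u,u'$.
\begin{enumerate}
\item[(R1)] For levels in $[n\tau_0-\sqrt n,\,n\tau+1]$, we have $|q_k(u)-r_k|\le\varepsilon_n:=C\sqrt{L/n}$. So $\D_k(\Y)$ lies between the centered balls of radii $r_k\pm\varepsilon_n$. In the same range, $q_{k-j}(u)-q_k(u)\le C(j+L)/n$.
\item[(R2)] For $y$ in a fixed bounded set, $|N(u,y)-N(u',y)|\le C(n\|u-u'\|+L)$. A slab of width $\alpha$ contains at most $C(n\alpha+L)$ points.
\item[(R3)] For $\|y\|\in J$ and $\beta=\|u-\hat y\|$,
\[
cn\beta^2-Cn\theta_0^2\le N(u,y)-N(\hat y,y)\le Cn(\beta^2+\theta_0^2).
\]
\end{enumerate}
Properties (R1) and (R2) follow by applying \eqref{vc} to halfspaces, slabs and wedges. In (R3), the population difference is $n\{T(\|y\|(1-\beta^2/2))-T(\|y\|)\}$, which lies between $cn\beta^2$ and $Cn\beta^2$. The error is at most $C(\sqrt{n\beta L}+L)=Cn(\beta^{1/2}\theta_0^{3/2}+\theta_0^3)$, and Young's inequality gives the claim.

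\app{(A.3) The effect of one added observation}
In (A.3)--(A.5), $\Y=\{X_1,\dots,X_{n-1}\}$ and $k\in[n\tau_0,n\tau+1]$. For a unit vector $v$, define
\[
\rho_k=\rho_k(v;\Y)=\min\{q_k(v+a): a\perp v,\ \|a\|\le1\},\qquad \Delta=\rho_{k-1}-\rho_k\ge0 .
\]
Adding a point $x$ to a sample replaces $q_k(u)$ by
\begin{equation}\label{insert}
\min\big\{q_{k-1}(u),\ \max\{q_k(u),u^Tx\}\big\}\in[q_k(u),\,q_{k-1}(u)].
\end{equation}
When the origin is interior to $\D_k$, the radius of $\D_k$ in direction $v$ is $\inf_{a\perp v}q_k(v+a)$. For regular $\Y$, (R1) shows that vectors with $\|a\|>1$ do not affect this infimum. So $\rho_k(v;\Y)$ is that radius. By \eqref{insert}, the same is true of $\Y\cup\{x\}$ for every $x$.

Let $M=M(n)\to\infty$ with $M\le L$, and put $\theta=Mn^{-1/3}$. Call the pair $(k,v)$ \emph{good} if $\Y$ is regular and
\begin{enumerate}
\item[(G1)] $\Delta\ge1/(Mn)$;
\item[(G2)] every $a\perp v$ with $\|a\|\le1$ and $q_k(v+a)\le\rho_{k-1}$ satisfies $\|a\|\le\theta$.
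\end{enumerate}

\stmt{Lemma 3}{The probability that $(k,v)$ is good tends to one, uniformly in $k$ and $v$.}

\noindent\emph{Proof}. For (G1) we use the averaging device of \citet{Weg1981}. Fix the components $\xi_i$, and regard $\rho_k$ as a function of the heights $h_i=v^TX_i$. It is Lipschitz and nondecreasing in each height. Adding a constant to all heights adds that constant to $\rho_k$. So almost everywhere its partial derivatives are nonnegative and sum to one. By exchangeability,
\[
\Prob(\Delta\le s)=(n-1)\,\E\Big[\frac{\partial\rho_k}{\partial h_1}\,\ind\{\Delta\le s\}\Big].
\]
Let $t_0=\rho_{k-1}(v;\Y\setminus\{X_1\})$, which does not depend on $X_1$. By \eqref{insert}, $\rho_k\le t_0\le\rho_{k-1}$. So $\Delta\le s$ implies $\rho_k\in[t_0-s,t_0]$, and the Lebesgue integral in $h_1$ of the expression in brackets is at most $s$. The density bound in \eqref{env} is integrable in $\xi_1$. Hence $\Prob(\Delta\le s)\le Cns$, and (G1) fails with probability at most $C/M$.

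For (G2) we use the cube root argument of \citet{KP1990}. Put
\[
Z(a,t)=\#\{i<n:(v+a)^TX_i>t\}-\#\{i<n:v^TX_i>t\}.
\]
Suppose that $\Y$ is regular and $q_k(v+a)\le t:=\rho_{k-1}$. The first count is at most $k-1$. The second is at least $k-2$, because $t\le q_{k-1}(v)$ and the heights are almost surely distinct. Thus $Z(a,t)\le1$, and $|t-r_k|\le\theta$ by (R1).

For nonrandom $t\in J$ and $\|a\|\le1$, we have $\E Z(a,t)\ge cn\|a\|^2$. If $\|a\|\le\alpha$ and $|t-r_k|\le\alpha$, then $Z(a,t)=N(B_1)-N(B_2)$ for two sets of $\mathcal B$ contained in $\{|h-r_k|\le\alpha(1+\|\xi\|)\}$. By \eqref{env} and \eqref{maxineq}, the supremum of $|Z-\E Z|$ over this range has mean at most $C\sqrt{n\alpha}$. Apply Markov's inequality on each shell $2^j\theta<\|a\|\le2^{j+1}\theta$. The probability that $\Y$ is regular and (G2) fails is then at most
\[
\sum_{j\ge0}\frac{C\sqrt{n2^j\theta}}{n4^j\theta^2}\le CM^{-3/2}. \tag*{$\square$}
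\]

For a good pair $(k,v)$, define
\[
R(x)=\rho_k(v;\Y\cup\{x\}),\qquad G(x)=\frac{R(x)-\rho_k}{\Delta}\in[0,1].
\]
The function $R$ is Lipschitz. On each line parallel to $v$ it is nondecreasing and $1$-Lipschitz, and it runs from $\rho_k$ to $\rho_{k-1}$. Call $x$ \emph{active} if $R$ is differentiable at $x$ with $\nabla R(x)\ne0$. Put $g(x)=g_{k,v}(x)=v^T\nabla G(x)$ at active points and $g(x)=0$ elsewhere. Then
\begin{equation}\label{gbasic}
0\le g\le Mn,\qquad\int_{\R}g(hv+\xi)\,dh=1\quad\text{for almost every }\xi\perp v .
\end{equation}

By \eqref{insert}, for $\rho_k<t<\rho_{k-1}$,
\begin{equation}\label{cone}
\{R>t\}=\bigcap_{a\in A_t}\{z:(v+a)^Tz>t\},\qquad A_t=\{a\perp v:\|a\|\le1,\ q_k(v+a)\le t\}.
\end{equation}
The set $A_t$ is nonempty and compact, and its members have norm at most $\theta$ by (G2). So the boundary of $\{R>t\}$ is the graph over $v^\perp$ of a convex $\theta$-Lipschitz function. When $p=2$, this graph consists of two rays.

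\stmt{Lemma 4}{Let $(k,v)$ be good.
\begin{enumerate}
\item[(i)] Let $x$ be active and $t=R(x)$. Then $x$ lies on the boundary of $\{R>t\}$, and $\nabla G(x)=g(x)(v+a)$ for some $a\in A_t$. The hyperplane $(v+a)^Tz=t$ is the only one supporting $\{R>t\}$ at $x$, and exactly $k-1$ points of $\Y$ lie strictly beyond it. Moreover,
\begin{equation}\label{support}
|v^Tx-r_k|\le\theta(1+\|x\|).
\end{equation}
\item[(ii)] Almost every active $x$ lies on a facet hyperplane of $\D_k(\Y\cup\{x\})$ whose outer unit normal $u$ satisfies $u^Tv\ge1-C\varepsilon_n$.
\end{enumerate}}

\noindent\emph{Proof}. (i) Since $\nabla R(x)\ne0$, we have $\rho_k<t<\rho_{k-1}$, and $x$ is a boundary point of $\{R>t\}$. By \eqref{cone}, $(v+a)^Tx=t$ for some $a\in A_t$. Take any hyperplane supporting $\{R>t\}$ at $x$. On its other side $R\le R(x)$, so $\nabla R(x)$ is normal to it. This gives both the uniqueness and the formula for the gradient. The count follows from $q_k(v+a)\le t<\rho_{k-1}\le q_{k-1}(v+a)$. Finally, \eqref{support} follows from $\|a\|\le\theta$ and $|t-r_k|\le\theta$.

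(ii) For almost every $x$, the set $\Y\cup\{x\}$ is in general position. The point $R(x)v$ lies on a facet of $\D_k(\Y\cup\{x\})$. If the hyperplane of this facet does not contain $x$, then by Lemma~1 it is spanned by points of $\Y$. It also misses the origin, so it meets the line $\R v$ only once. In that case $R(x)$ belongs to a finite set determined by $\Y$ and $v$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so almost no such $x$ is active. For the normal, (R1) and \eqref{insert} give $R(x)\,u^Tv\ge r_k-\varepsilon_n$ and $R(x)\le r_{k-1}+\varepsilon_n$. \done

\app{(A.4) The overlap of two sheets}
Fix a continuous function $\psi\ge0$ with compact support. For unit vectors $v,v'$, let $s$ be the sine of the angle between them. If $s>0$, put
\[
Q(v,t;v',t')=\frac1s\int_{H(v,t)\cap H(v',t')}\psi ,
\]
where for $p=2$ the integral is the value at the point of intersection.

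\stmt{Lemma 5}{Let $(k,v)$ and $(k',v')$ be good. Put $I=\int\psi\,g_{k,v}\,g_{k',v'}\,dx$ and $\alpha=|k-k'|/n$.
\begin{enumerate}
\item[(i)] Always $I\le CMn$. Moreover, $I=0$ unless $\|v-v'\|\le Cs$ and $\alpha\le C(s+\theta)$.
\item[(ii)] If $s\ge6\theta$, then $I\le C/s$. For fixed $s_0>0$, we have $I\le Q(v,r_k;v',r_{k'})+o(1)$ uniformly over $s\ge s_0$.
\item[(iii)] If $s<6\theta$ and $|k-k'|\ge L^2$, then $I\le C\theta/\alpha^2$. If in addition $p=2$, then $I\le C/\alpha$.
\end{enumerate}}

\noindent\emph{Proof}. Primes refer to the second pair. Let $S$ be the set of points in the support of $\psi$ that are active for both pairs.

(i) The first bound follows from \eqref{gbasic}. If $x\in S$, then $v^Tx=r_k+O(\theta)$ and $v'^Tx=r_{k'}+O(\theta)$ by \eqref{support}. Adding these gives $\|v+v'\|\ge c$. As $2s=\|v-v'\|\,\|v+v'\|$, we get $\|v-v'\|\le Cs$. Subtracting them then gives $|r_k-r_{k'}|\le C(s+\theta)$, and $T$ is Lipschitz.

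(ii) For $z\in H(v,r_k)\cap H(v',r_{k'})$, consider the plane $\Pi=z+\operatorname{span}(v,v')$ and the Lipschitz map $(G,G'):\Pi\to[0,1]^2$. By Lemma~4(i), its Jacobian on $S\cap\Pi$ has absolute value at least $gg'(s-3\theta)$.

The map is injective on $S\cap\Pi$. Indeed, two points with the same image lie on one $\theta$-Lipschitz graph over $v^\perp$ and on one over $v'^\perp$. The unit vector $e$ along the line joining them would satisfy $|e^Tv|\le\theta$ and $|e^Tv'|\le\theta$. Since $e\in\operatorname{span}(v,v')$, this forces $s\le2\theta$, a contradiction.

The area formula now gives $\int_{S\cap\Pi}gg'\le1/(s-3\theta)$. By \eqref{support}, $S\cap\Pi$ lies within distance $C\theta/s$ of $z$. Integrating over $z$, we obtain
\[
I\le\frac1{s-3\theta}\int_{H(v,r_k)\cap H(v',r_{k'})}\ \sup_{\|x-z\|\le C\theta/s}\psi(x)\,dz ,
\]
which implies both claims.

(iii) By (i), we may assume $\|v-v'\|\le C\theta$ and $\alpha\le C\theta$. Each normal $v'+a'$ occurring in \eqref{cone} for the second pair is then a multiple, by a factor at least $1/2$, of a vector $v+b$ with $b\perp v$ and $\|b\|\le C\theta$. So the boundary of $\{R'>t'\}$ is also the graph over $v^\perp$ of a convex $C\theta$-Lipschitz function.

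At $x\in S$, let $v+a$ and $v+b$ be the directions of the two gradients. The hyperplanes through $x$ with these normals have $k-1$ and $k'-1$ points of $\Y$ strictly beyond them, and each contains at most $p$ points of $\Y$. By (R2), $|k-k'|\le C(n\|a-b\|+L)$, so $\|a-b\|\ge c\alpha$. Fix an orthonormal basis of $v^\perp$. Then $S$ is covered by the $p-1$ sets
\[
S_e=\{x\in S:|e^T(a-b)|\ge c\alpha\},\qquad e\text{ in the basis}.
\]

Let $\Pi$ be a plane parallel to $\operatorname{span}(v,e)$. On $S_e\cap\Pi$ the Jacobian of $(G,G')|_\Pi$ has absolute value at least $c\alpha gg'$. Points of $S_e\cap\Pi$ with a given image are common points of the graphs of two convex $C\theta$-Lipschitz functions of one variable. The right derivative of their difference has total variation at most $C\theta$. By the uniqueness in Lemma~4(i), the difference is differentiable at each of these points, and its derivative there has absolute value at least $c\alpha$. Between two zeros of the difference, the derivative takes both a nonnegative and a nonpositive value. So the variation between two consecutive points is at least $c\alpha$, and there are at most $1+C\theta/\alpha\le C\theta/\alpha$ points.

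When $p=2$, the difference has at most three linear pieces, so there are at most three points. The area formula gives $\int_{S_e\cap\Pi}gg'\le C\theta/\alpha^2$ in general, and $\int_{S_e\cap\Pi}gg'\le C/\alpha$ when $p=2$. It remains to integrate over the planes that meet the support of $\psi$ and to sum over $e$. \done

\app{(A.5) Proofs of Theorem 1 and Corollary 1}
Lemmas~1 and~2 show that there are no false points. We prove the other claim of Theorem~1 in four steps.

\medskip
\emph{Step 1: choice of levels}. Discarding regions can only shrink the output. If $p\ge5$, keep only the level $k_0$. If $p\le4$, then $m\to\infty$, and we keep every $\lceil mn^{-3/4}\rceil$-th level. Let $\mathcal K$ be the set of retained levels, and let $m$ now denote its size.

We still have $m\,n^{(p-4)/3}\to\infty$. Also $m\le2n^{3/4}$, and consecutive retained levels differ by at least $cn/m\ge L^2$. The empirical distribution of $\{r_k:k\in\mathcal K\}$ converges weakly to a law $\pi$. If $p\ge5$, then $\pi$ is the point mass at $r$. If $p\le4$, it has the density $\pi'=f_1/(\tau-\tau_0)$ on $[r,r^*]$. Choose $M\to\infty$, $M\le L$, so slowly that
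\begin{equation}\label{Mchoice}
\frac{\theta^{p-1}Mn}{m}=\frac{M^p\,n^{(4-p)/3}}{m}\to0 .
\end{equation}

\emph{Step 2: the first moment}. Set $g_{k,v}=0$ if $(k,v)$ is not good. For a continuous function $\chi\ge0$ on $\Sph$, put
\[
W(x)=\frac1m\sum_{k\in\mathcal K}\int\chi(v)\,g_{k,v}(x)\,d\sigma(v).
\]
We shall show that $W$ converges to a nonrandom function $w$ on $\mathcal U=\{\|x\|>r\}$. If $p\le4$, let $w(x)=\int\chi(v)\pi'(v^Tx)\,d\sigma(v)$. If $p\ge5$, let $w(x)$ be the density at $t=r$ of the image of $\chi\,d\sigma$ under $v\mapsto v^Tx$. This density is jointly continuous in $(x,t)$ for $|t|<\|x\|$.

In both cases $w$ is continuous on $\mathcal U$. For continuous functions $\varphi$ and $\psi\ge0$ with compact support in $\mathcal U$,
\begin{gather}
\iint\chi(v)\Big(\int_{H(v,t)}\varphi\Big)\,d\pi(t)\,d\sigma(v)=\int\varphi w\,dx,\label{w1}\\
\iiiint\chi(v)\chi(v')\,Q(v,t;v',t')\,d\pi(t)\,d\pi(t')\,d\sigma(v)\,d\sigma(v')\le\int\psi w^2\,dx.\label{w2}
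\end{gather}
Whenever $\pi$ has a bounded density, both hold with equality, by Fubini's theorem and a linear change of variables. For the point mass, apply this to the uniform law on $[r-\epsilon,r+\epsilon]$ and let $\epsilon\to0$. The corresponding functions converge to $w$ uniformly on compact subsets of $\mathcal U$. This gives \eqref{w1}, and Fatou's lemma gives \eqref{w2}.

By \eqref{gbasic} and \eqref{support}, $\int\varphi\,g_{k,v}=\int_{H(v,r_k)}\varphi+o(1)$ uniformly over good pairs. By Lemma~3 and Markov's inequality, the proportion of pairs in $\mathcal K\times\Sph$ that are not good tends to zero in probability. So \eqref{w1} yields
\begin{equation}\label{first}
\int\varphi W\,dx\to\int\varphi w\,dx\qquad\text{in probability}.
\end{equation}

\emph{Step 3: the second moment}. We have
\[
\int\psi W^2\,dx=\frac1{m^2}\sum_{k,k'\in\mathcal K}\iint\chi(v)\chi(v')\,I\,d\sigma(v)\,d\sigma(v'),
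\]
with $I$ as in Lemma~5. Fix $s_0\in(0,1/2)$ and split the integral into three ranges of $s$.

The range $s<6\theta$ has measure at most $C\theta^{p-1}$. Its terms with $k=k'$ contribute at most $C\theta^{p-1}Mn/m$, which tends to zero by \eqref{Mchoice}. This is the term that produces the threshold in the theorem. If $k$ and $k'$ are $j\ge1$ places apart in $\mathcal K$, then $\alpha\ge cj/m$. By Lemma~5(iii), these terms contribute at most
\[
\frac{C\theta^{p-1}}m\sum_{j=1}^m\frac{\theta m^2}{j^2}\le C\theta^pm\quad(p\ge3),\qquad
\frac{C\theta}m\sum_{j=1}^m\frac mj\le C\theta L\quad(p=2).
\]
Both bounds tend to zero, since $m\le2n^{3/4}$ and $\theta\le Ln^{-1/3}$.

In the range $6\theta\le s<s_0$ we have $I\le C/s$. For $p\ge3$ the contribution is at most $C\int_0^{s_0}s^{p-3}\,ds\le Cs_0$. For $p=2$, Lemma~5(i) shows that $I\ne0$ for at most a proportion $C(s+1/m)$ of the pairs of levels. The contribution is then at most $C(s_0+L/m)=Cs_0+o(1)$.

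The range $s\ge s_0$ contributes at most $\int\psi w^2+o(1)$, by Lemma~5(ii) and \eqref{w2}. Here we use that $Q$ is bounded in this range and continuous in $(t,t')$.

Letting $s_0\to0$, we conclude that $\int\psi W^2\le\int\psi w^2+o(1)$, with a nonrandom error term. Combining this with \eqref{first} for $\varphi=\psi w$ gives
\begin{equation}\label{L2}
\int\psi\,(W-w)^2\,dx\to0\qquad\text{in probability}.
\end{equation}

\emph{Step 4: recovery}. Fix $x_0\in\mathcal U$, and put
\[
V=\{v\in\Sph:v^Tx_0=r\}\quad(p\ge5),\qquad V=\{v\in\Sph:r<v^Tx_0<r^*\}\quad(p\le4).
\]
The first set is a $(p-2)$-sphere in a hyperplane that misses the origin. The second is a nonempty open subset of $\Sph$. In either case $V$ contains vectors $v_0,\dots,v_p$ of which every $p$ are linearly independent. Choose open caps $O_j\ni v_j$ so small that this property holds for any choice of one vector from each cap.

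Choose a continuous $\chi_j\ge0$ with compact support in $O_j$ and $\chi_j(v_j)>0$. Let $W_j$ and $w_j$ be the corresponding functions. Then $w_j(x_0)>0$, so all the $w_j$ are bounded away from zero on some closed ball $U\subset\mathcal U$ around $x_0$. By \eqref{L2}, the volume of $\{x\in U:W_j(x)=0\}$ tends to zero in probability. Since $X_n$ is independent of $\Y$ and has a bounded density,
\[
\Prob\big(X_n\in U,\ W_j(X_n)=0\text{ for some }j\big)\to0 .
\]

By Lemma~4(ii) and Fubini's theorem, $W_j(X_n)>0$ almost surely implies that $X_n$ lies on a member of $\Hy$ with normal in $O_j$, provided $n$ is large. Hence $\Prob(X_n\in U,\ X_n\notin\Out(\Hy))\to0$. Countably many such balls cover $\mathcal U$, so the same holds with $\mathcal U$ in place of $U$. By (R1), the probability that $X_n$ is outer and $\|X_n\|\le r$ also tends to zero. Theorem~1 now follows by exchangeability.

\medskip
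Corollary~1(i) is the case $m=1$. Suppose that (ii) fails for some $\varepsilon$. Then there are $n_1<n_2<\cdots$ such that $j$ regions miss more than $\varepsilon n_j$ outer observations in expectation at sample size $n_j$. Taking $m(n)=j$ for $n_j\le n<n_{j+1}$ contradicts Theorem~1. \done

\app{(A.6) Proof of Theorem 2}
(i) Suppose that all given regions have nonempty interior and that $X_1$ lies on none of their facet hyperplanes. By Lemma~1, each region is then an intersection of halfspaces spanned by $X_2,\dots,X_n$. So the input of the rule belongs to a finite family determined by $X_2,\dots,X_n$. Its output therefore lies in a finite set determined by them, which contains $X_1$ with probability zero.

\medskip
(ii) Each facet hyperplane contains $p$ observations, and samples that are not regular contribute at most $n^{1-2p}$ to the expectation. Let $M_F$ be the number of facets of $\D_k$. By (i), it suffices to prove
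\begin{equation}\label{facets}
\E\big[M_F\,\ind\{\X\text{ is regular}\}\big]\le Cn^{(p-1)/3}L^{7p-2}
\end{equation}
uniformly for $k\in[n\tau_0,n\tau+1]$. The obstacle is that facets may be very small. We make a slight change of measure, after which a facet hyperplane is nearly optimal on a large disc, and then we compare volumes. A similar change of measure was used for maxima of Gaussian processes by \citet{Mol1999}.

\medskip
\emph{Step 1: reduction to a fixed hyperplane}. Now let $\Y=\{X_{p+1},\dots,X_n\}$. Let $E(u,t)$ be the event that exactly $k-1$ points of $\Y$ satisfy $u^Tz\ge t$ and that $H(u,t)$ meets $\D_{k-p}(\Y)$. If $\X$ is regular and $X_1,\dots,X_p$ span a facet hyperplane $H(u,t)$ with $t>0$, then $t\in J$ and $E(u,t)$ holds.

By the affine Blaschke--Petkantschin formula \citep[Theorem 7.2.7]{SW2008}, the hyperplane spanned by $X_1,\dots,X_p$ has a density with respect to $dt\,d\sigma(u)$ that is proportional to
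\[
\int_{H(u,t)^p}\operatorname{vol}_{p-1}\big(\operatorname{conv}\{z_1,\dots,z_p\}\big)\prod_if(z_i)\,dz_1\cdots dz_p .
\]
By Hadamard's inequality the volume is at most $\prod_i(1+\|z_i-tu\|)$. So this density is bounded, by \eqref{env}. The left side of \eqref{facets} is therefore at most
\begin{equation}\label{bp}
Cn^p\int_{\Sph}\int_J\Prob(E(u,t))\,dt\,d\sigma(u).
\end{equation}

Put $\delta=L^5/n$ and $\gamma=n^{-1/3}L^{-2}$. Call $(u,y)$ \emph{sharp} for a sample if $\|y\|\in J$, $N(u,y)=k-1$, and $N(u',y)\ge k$ for all unit vectors $u'$ with $\|u'-u\|\ge\delta$. Let $E^*(u,t)$ be the event that $\{y\in H(u,t):(u,y)\text{ is sharp}\}$ has at least the $(p-1)$-volume of a disc of radius $\gamma$. Steps 2 and 3 show that, for $t\in J$,
\begin{equation}\label{compare}
\Prob(E(u,t))\le C\,\Prob(E^*(u,t))+Cn^{-2p}.
\end{equation}

\emph{Step 2: moving a few points}. Fix $(u,t)$, and write $z=(t+h)u+\xi$ with $\xi\perp u$. Define
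\[
\zeta(z)=\frac1{L\sqrt{n|h|}}\,\ind\{-\theta_0\le h\le-1/n,\ \|\xi\|\le1\},\qquad d\kappa=\zeta\,d\mu .
\]
Then $\zeta\le1/L$, $\ n\kappa(\R^p)\le Cn^{1/3}L^{-5/6}$ and $n\int\zeta^2d\mu\le C/L$. Let $B_0$ be the centered ball of radius $r/4$, and put $\zeta_0=\kappa(\R^p)/\mu(B_0)$. Independently with probability $\zeta_0$, replace each point of $\Y$ in $B_0$ by a new point with law $\kappa/\kappa(\R^p)$. The result $\Y^*$ is an independent sample from $(1+\eta)\,d\mu$, where $\eta=\zeta-\zeta_0\ind_{B_0}$.

Apply \eqref{vc} to the new points, placing the unmoved ones at an extra point outside $\R^p$. With probability at least $1-2n^{-2p}$, the following all hold: $\Y$ is regular, at most $n^{1/3}$ points are moved, and every halfspace $B$ receives at least $n\kappa(B)/2-CL$ new points. Assume this, and assume that $\Y$ satisfies $E(u,t)$. We show that $\Y^*$ satisfies $E^*(u,t)$.

Choose $y_0\in H(u,t)\cap\D_{k-p}(\Y)$. Then $\|y_0\|\in J$ and $N(u,y_0)-N(\hat y_0,y_0)\le p$, so $\|u-\hat y_0\|\le C\theta_0$ by (R3). Let $y\in H(u,t)$ with $\|y-y_0\|\le\gamma$. Then $\|y\|\in J$, $\|u-\hat y\|\le C\theta_0$ and $\|y-tu\|\le C\theta_0$. Write $N^*$ for the counts of $\Y^*$. No point is moved into or out of $\{h\ge0\}$, so $N^*(u,y)=k-1$.

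By (R3), applied to both $u$ and $u'$, there is a constant $C_1$ such that $N(u',y)\ge k+n\theta_0^2$ whenever $\|u'-u\|\ge C_1\theta_0$. Since $n\theta_0^2\ge n^{1/3}$, we get $N^*(u',y)\ge k$ for these $u'$.

Now let $\delta\le\|u'-u\|\le C_1\theta_0$. Then $u'$ is a positive multiple of $u+a$, where $a\perp u$ and $\delta\le\|a\|\le2C_1\theta_0$. The halfspace $B=\{z:u'^Tz\ge u'^Ty\}$ misses $B_0$, so it loses no point. It contains the set
\[
\{\|\xi\|\le1,\ a^T\xi\ge\|a\|/2,\ -\|a\|/4\le h\le0\},
\]
so $n\kappa(B)\ge cL^{-1}\sqrt{n\|a\|}$. The parallel halfspace through $y_0$ contains at least $k-p$ points of $\Y$, and it differs from $B$ by a slab of width at most $\|a\|\gamma$. By (R2),
\[
N^*(u',y)\ge k-p-C(n\|a\|\gamma+L)+cL^{-1}\sqrt{n\|a\|}\ \ge\ k .
\]
The last inequality holds because $L^{-1}\sqrt{n\|a\|}\ge L^{3/2}$ and $n\|a\|\gamma\le CL^{-11/6}\sqrt{n\|a\|}$. So $(u,y)$ is sharp for $\Y^*$ throughout the disc of radius $\gamma$ around $y_0$. Thus
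\[
\Prob(E(u,t))\le\Prob\big(\Y^*\text{ satisfies }E^*(u,t)\big)+2n^{-2p}.
\]

\emph{Step 3: the cost of the move}. The likelihood ratio of $\Y^*$ to $\Y$ is $\Lambda=\prod_{i>p}(1+\eta(X_i))$. We have $|\eta|\le1/L$, $\int\eta\,d\mu=0$ and $n\int\eta^2d\mu\le C/L$. Since $(1+\eta)^L\le e^{L\eta}\le1+L\eta+L^2\eta^2$, it follows that $\E\Lambda^L\le e^{CL}$. H\"older's inequality gives
\[
\Prob\big(\Y^*\text{ satisfies }E^*(u,t)\big)\le C\,\Prob(E^*(u,t))^{1-1/L}.
\]
As $x^{1-1/L}\le e^{2p}(x+n^{-2p})$ for $x\in[0,1]$, this proves \eqref{compare}.

\medskip
\emph{Step 4: comparing volumes}. Let $\Y$ be regular and let $(u,y)$ be sharp for $\Y$. Then $y\notin\D_k(\Y)$. By (R2), $y\in\D_{k-j}(\Y)$ with $j=\lceil CL^5\rceil$. By (R1), $\D_{k-j}(\Y)\subset(1+Cj/n)\D_k(\Y)$. So all such $y$ lie in a set of volume at most $CL^5/n$.

For each $y$, the vectors $u$ that make $(u,y)$ sharp form a set of diameter at most $\delta$. The set of sharp pairs thus has measure at most $C\delta^{p-1}L^5/n$ in $\Sph\times\R^p$. Slicing this set by the hyperplanes $H(u,t)$ gives
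\[
c\gamma^{p-1}\int_{\Sph}\int_J\ind_{E^*(u,t)}\,dt\,d\sigma(u)\le C\delta^{p-1}L^5/n .
\]
Take expectations and use \eqref{compare}. Since $\delta/\gamma=L^7n^{-2/3}$, the quantity \eqref{bp} is at most
\[
Cn^p\big\{(L^7n^{-2/3})^{p-1}L^5/n+n^{-2p}\big\}\le Cn^{(p-1)/3}L^{7p-2}. \tag*{$\square$}
\]

\app{(A.7) Proof of Proposition 1}
The first claim is Lemma~2. Put $k=\lceil n\tau\rceil$ and condition on $X_n=x$, where $\|x\|>r$. Let $v$ be a unit vector with $v^Tx=r$, and let $O$ be an open cap around $v$. We claim that, with probability tending to one, some critical hyperplane through $x$ has its normal in $O$.

Put $e=(x-rv)/\|x-rv\|$, and choose $z_1,\dots,z_{p-2}$ that together with $x$ span the flat $x+\{v,e\}^\perp$. The hyperplanes containing this flat have normals $v\cos\phi+e\sin\phi$ and offsets $r\cos\phi+\|x-rv\|\sin\phi$. So there is a small rotation about the flat, with all normals in $O$, that takes the offset from a value above $r$ to a value below $r$. This remains true, with a fixed margin, if each $z_i$ is replaced by a sufficiently close point. With probability tending to one, such points can be found among the observations and $\{X_1,\dots,X_{n-1}\}$ is regular.

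During the rotation about the new flat, the number of observations strictly beyond the hyperplane goes from less than $k-1$ to more than $k$. By general position, the hyperplane meets further observations one at a time. When the count passes from $k-1$ to $k$, the hyperplane is critical. This proves the claim.

Since $p\ge3$, the set $\{v\in\Sph:v^Tx=r\}$ contains $p+1$ vectors of which every $p$ are independent. Applying the claim to small caps around them gives $\Prob(X_n\in\Out(\Hy)\mid X_n=x)\to1$. Dominated convergence, (R1) and exchangeability complete the proof. \done

\end{document}
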